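# The Pass Complexity of Constraint Ranking: A Lower Bound and Algorithms That Meet It

Claude

*Autonomous unpublished manuscript*

A learner of an Optimality-Theoretic grammar (Prince & Smolensky 1993) must order N constraints so that every attested form beats its competitors. Tesar & Smolensky (1993; henceforth 'T&S') collect the evidence in a table of mark-data pairs and rank the constraints by Recursive Constraint Demotion (RCD). RCD reads the table once per stratum, hence N times in the worst case. Between passes it need only remember which constraints are still unranked. A learner who memorizes the table needs just one pass, but the number of distinct pairs can be exponential in N.

Here we determine how far memory can reduce the number of passes. With S bits of memory, the worst-case number of passes needed to find a ranking that accounts for the table is

  (1 + o(1)) · N / log S,

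provided that S is superpolynomial and subexponential in N. For S = N^c with fixed c > 5, it is Θ(N / log N). (Logarithms are to base 2.) So polynomial memory improves on RCD by a logarithmic factor, and by no more. The worst case is taken over all tables, with no restriction on the constraints, and running time is not limited. For tables of polynomial size, we also obtain O(N / log N) passes with a randomized polynomial-time algorithm using N^(1+ε) bits.

Earlier refinements of T&S's analysis concern time and errors. Eisner (2000) makes RCD run in linear time, with the table held in memory. Magri (2012) shows that the quadratic error bound is tight for demotion, and Riggle (2008) obtains fewer than N log N errors by letting rankings vote.

The nearest upper bounds on passes that we know of are linear in the number of constraints or variables. The distributed decision-list learner of Balcan, Blum, Fine & Mansour (2012) spends one round per alternation of the list, as RCD spends one pass per stratum. The sampling method of Clarkson (1995), as adapted by Assadi, Karpov & Zhang (2019), solves linear programs with m inequalities in d variables in O(dr) passes and memory m^(1/r)·poly(d, log m). As for lower bounds, ranking with one mark on each side of a pair is topological sorting. For that problem Chakrabarti, Ghosh, McGregor & Vorotnikova (2020), building on Guruswami & Onak (2013), show that p passes require N^(1+Ω(1/p))/p^O(1) bits. That special case is solvable in one pass once N² bits are available.

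In §1 we define the problem and state the main theorem. In §2 we construct the hard tables, beginning with an example. In §3 we give the two algorithms. In §4 we turn to inconsistent data, other learners, and the questions left open. The two longer proofs are in the Appendix.

There are three contributions. The first is the lower bound, which holds for randomized learners and asymptotically loses at most a factor of two when the table is shuffled once at random. Its proof applies the pointer-chasing method of Nisan & Wigderson (1993) to an encoding that wastes almost no constraints. The second, and the main new idea, is an algorithm showing that this bound is sharp, down to the leading constant in the range of S given above, however large the table is. The third is the polynomial-time algorithm, which returns exactly the hierarchy that RCD returns.

## 1. The Ranking Problem with Limited Memory

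### 1.1 Pairs and Free Constraints

Let *Con* be a set of N ≥ 2 constraints. We take common marks to have been cancelled and duplicate marks removed, as in T&S (§2.3).

**(1) Def.** A *pair* (A, B) consists of disjoint subsets of *Con*, with A nonempty. The constraints in A assess the loser's marks, and those in B the winner's. A total ranking *satisfies* the pair if some member of A dominates every member of B. A *table* is a finite sequence of pairs. It is *consistent* if some total ranking satisfies all of them.

Any such pair can arise from an input with two candidates, each violating each constraint at most once.

**(2) Def.** Let x ∈ U ⊆ *Con*. The pair (A, B) *blocks x in U* if x ∈ B and A ⊆ U. If no pair in the table does so, x is *free in U*.

Think of U as the set of constraints not yet ranked. Its free members are those that may be ranked next.

**(3) Lemma.**

a. If x is free in U and x ∈ V ⊆ U, then x is free in V.

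b. The ranking x₁ ≫ … ≫ x_N satisfies the table if and only if each x_j is free in {x_j, …, x_N}.

c. If the table is consistent, every nonempty set has a free member.

*Proof.* A pair blocking x in V blocks it in U, which gives (a). The ranking violates (A, B) exactly when some x_j ∈ B dominates all of A, that is, when A ⊆ {x_j, …, x_N}. This gives (b). For (c), take the highest member of the set in a satisfying ranking, and apply (b) and then (a). ∎

In these terms, RCD computes the following sequence.

**(4) RCD.** U₀ = *Con*, and U_{j+1} is U_j with its free members removed. The removed members form the next stratum. If a nonempty U_j has no free member, the table is inconsistent.

### 1.2 Passes and Memory

**(5) Def.** A *learner with S bits and p passes* reads the table from beginning to end at most p times, in the same order each time. Between one pair and the next it is in one of at most 2^S states. From its final state it produces a total ranking. It may be randomized. P(N, S) is the least p for which some such learner, on every consistent table, produces a satisfying ranking with probability at least 2/3.

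In the lower bound we do not charge the learner for computation, for random bits, or for knowing its position in the table and the number of the pass. In the upper bounds we charge for all storage, including workspace.

**(6) Thm.** There is an absolute constant c₀ such that

  ⌊(N − 2) / (log S + 4 log N + 22)⌋ ≤ P(N, S) ≤ ⌈N / (log S − 5 log N − c₀)⌉.

The lower bound holds for all S ≥ 1. The upper bound holds whenever its denominator is at least 1, and is achieved by a deterministic learner.

**(7) Cor.** If log S / log N → ∞ and log S = o(N), then P(N, S) = (1 + o(1)) N / log S. For each fixed c > 5, P(N, N^c) = Θ(N / log N).

The two halves of (6) follow from (11) and (16) below.

## 2. The Lower Bound

### 2.1 An Example

Take two blocks of constraints, {C₁, C₂} and {C₃, C₄}, and two further constraints z₀ and z₁.

**(8) A Table with Two Blocks**

| | loser-marks | winner-marks |
|---|---|---|
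| a | C₃ | z₀ |
| b | C₄ | z₁ |
| c | C₁ | C₄ |
| d | C₂ | C₃ |
| e | z₀, z₁ | C₁ |

This table is satisfied by C₂ ≫ C₃ ≫ z₀ ≫ C₁ ≫ C₄ ≫ z₁, and it forces z₀ ≫ z₁. For by row e, one of z₀ and z₁ dominates C₁. By row c, C₁ dominates C₄, and by row b, C₄ dominates z₁.

The argument follows a trail, e–c–b, that runs against the order of reading. When the learner meets rows a and b, it does not yet know which will matter. Here it could simply remember both. But a block of b constraints has nearly 2^b subsets of size b/2, and none contains another. If each is the loser-marks of a row, a block of little more than log S constraints supplies more rows than the learner can remember.

### 2.2 General Statement of the Construction

**(9) The Hard Tables.** Let b be the least even integer with b ≥ log S + 4 log N + 20. Let k = ⌊(N − 2)/b⌋, and suppose k ≥ 1, since otherwise there is nothing to prove.

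Choose disjoint blocks X₁, …, X_k of b constraints each, and two other constraints z₀, z₁. Let D be the number of subsets of size b/2 of a block. List those of X_i as H_i(1), …, H_i(D), and write [D] = {1, …, D}.

Given functions g₁, …, g_{k−1} from [D] to [D], and g_k from [D] to {0, 1}, form the following rows, with v ranging over [D].

| row | loser-marks | winner-marks |
|---|---|---|
| start | {z₀, z₁} | H₁(1) |
| (i, v), for i < k | H_i(v) | H_{i+1}(g_i(v)) |
| (k, v) | H_k(v) | {z_{g_k(v)}} |

The D rows (i, v) form *layer i*. The *trail* is defined by v₁ = 1 and v_{i+1} = g_i(v_i). Its last term, a = v_{k+1} ∈ {0, 1}, is the *answer*.

These tables have kD + 1 = O(SN⁵) rows, each with at most b marks.

### 2.3 Analysis

**(10) Prop.** Every table in (9) is consistent, and every ranking that satisfies it has z_{1−a} ≫ z_a.

*Proof.* Write Y_i = H_i(v_i). Take any total ranking that refines

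  X₁∖Y₁ ≫ … ≫ X_k∖Y_k ≫ z_{1−a} ≫ Y₁ ≫ … ≫ Y_k ≫ z_a,

with the unused constraints placed anywhere. It satisfies the start row and the rows (i, v_i) by inspection. If v ≠ v_i, then H_i(v) has a member outside Y_i. That member dominates all later blocks as well as z₀ and z₁, so row (i, v) is satisfied too.

Conversely, in any satisfying ranking some member of {z₀, z₁} dominates all of Y₁, some member of Y₁ dominates all of Y₂, and so on. Finally, some member of Y_k dominates z_a. So a member of {z₀, z₁} dominates z_a, and it can only be z_{1−a}. ∎

A successful learner therefore finds the answer.

**(11) Thm.** Choose all the values g_i(v) independently and uniformly. Suppose a learner with S bits and p passes finds the answer with probability at least 2/3.

a. If the layers are presented in the order k, k − 1, …, 1, followed by the start row, then p ≥ k.

b. If the rows are presented in a uniformly random order, the same on every pass, then p > k/2 − 2√k.

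Informally, everything the learner has remembered about a layer is spread over D rows, so it knows almost nothing about a typical one. On discovering which row is next on the trail, it must wait for that row to come round. The proof is in §A.1. Since b < log S + 4 log N + 22, part (a) gives the lower bound in (6).

## 3. Algorithms That Meet the Bound

RCD seeks the free members of up to N sets, and must finish with each set before it knows the next. Our first algorithm removes this dependence by seeking a free member of *every* nonempty set at once.

Call a set *settled* when a free member of it has been identified. We show that one pass can settle all but a fraction 1/s of any known family of sets. There are fewer than 2^N sets, so about N / log s passes settle them all. It matters that progress is measured in sets: eliminating the N! rankings at the same rate would give only a bound of about N log N / log s.

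### 3.1 The Core Pass

**(12) Def.** Let 𝒰 be a family of nonempty sets of constraints. A *claim* (U, x) consists of a set U ∈ 𝒰 and a member x ∈ U. A pair *refutes* the claim if it blocks x in U. A total ranking *supports* the claim if x is its highest member of U.

If a pair refutes a claim, then every ranking that supports the claim violates the pair.

Initially all claims are *standing*. The learner keeps only those pairs that refute a standing claim. So that it need not keep many, it gives the rankings weights and withdraws every claim with little support. Each kept pair then eliminates a substantial share of the weight, as in the voting learners of Littlestone & Warmuth (1994) and Riggle (2008).

The danger is that too many true claims will be withdrawn. To prevent this, a ranking *gains* weight whenever claims that it supports are withdrawn. This use of an exponential potential is akin to that in on-line set cover (Alon, Awerbuch, Azar, Buchbinder & Naor 2003).

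Fix an integer s with 2 ≤ s ≤ 2^N, and put

  h = ⌈log N!⌉,  δ = 1/(8Ns),  M = 48hNs.

**(13) The Core Pass**

*Given:* a family 𝒰 of u > 4hs nonempty sets.

*To Find:* free members for all but u/s of them.

Put β = ⌊u/(4hs)⌋. Give every total ranking σ the weight ω(σ) = M, and let Ω denote the current total weight. A standing claim is *light* if its supporters have total weight at most δΩ. Repeat the following *round*.

a. *Withdraw.* Let Λ consist of the first β light claims in lexicographic order, or all of them if there are fewer. Withdraw the claims in Λ.

b. *Read.* If |Λ| < β, continue reading the table until a pair refutes a standing claim, and *keep* that pair. If the table runs out without such a pair, this round is the last.

c. *Reweight.* If σ violates a pair kept in this round, set ω(σ) = 0. Otherwise replace ω(σ) by ⌊ω(σ)(1 + n_σ/β)⌋, where n_σ is the number of claims in Λ that σ supports. If now Ω = 0, report inconsistency and halt.

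At the end, each standing claim (U, x) settles U, with x as its free member.

The weights and claims are far too many to store. We will see in (16) that they can be recomputed from the kept pairs.

### 3.2 Analysis

Observe first that a ranking has weight 0 if it violates a kept pair, and weight at least M otherwise. In particular, a report of inconsistency in step c is correct.

**(14) Lemma.** If (U, x) is standing at the end of the Core Pass, then x is free in U.

*Proof.* The claim has been standing throughout, so any pair refuting it would have been kept. From then on all its supporters would have weight 0, and it would be light. A round that keeps a pair is not the last round. In the last round |Λ| < β, so every light claim is withdrawn. Hence no pair refutes the claim. ∎

**(15) Lemma.** The Core Pass has at most 24hNs rounds. If the table is consistent, at most u/s members of 𝒰 remain unsettled.

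*Proof.* Consider one round. The factors 1 + n_σ/β add at most

  Σ_σ ω(σ) n_σ / β ≤ δΩ|Λ|/β

to the total weight, because every claim in Λ is light. If a pair is kept, then all light claims were withdrawn in step a, so the claim it refutes has support above δΩ. All of that weight is lost. Rounding down cannot increase the total. So Ω is multiplied by at most 1 + δ|Λ|/β, and by at most 1 + δ|Λ|/β − δ if a pair is kept.

There are at most Nu claims, each withdrawn at most once, and β ≥ u/(8hs). The sum of |Λ|/β over all rounds is therefore at most 8hNs = h/δ. After any round, if κ pairs have been kept so far,

  Ω ≤ M · N! · e^(h − δκ) ≤ M (2e)^h e^(−δκ).  (∗)

As long as Ω > 0 we have Ω ≥ M, so κ ≤ h ln(2e)/δ ≤ 14hNs. Allowing for a final pair that makes Ω zero, at most 14hNs + 1 rounds keep a pair. At most 8hNs rounds have |Λ| = β. Only the last round can be of neither kind. The total is at most 22hNs + 2 ≤ 24hNs = M/2.

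Now let σ satisfy the table, and let w be the number of withdrawn claims that it supports. Its weight is always at least M, so each rounding multiplies that weight by at least 1 − 1/M. Over at most M/2 rounds, these factors have product at least 1/2. Since 1 + y ≥ 2^y for 0 ≤ y ≤ 1, the final weight of σ is at least (M/2)·2^(w/β). Comparison with (∗) gives

  w/β ≤ 1 + h log(2e) ≤ 4h,

so w ≤ 4hβ ≤ u/s.

If U remains unsettled, all claims about U have been withdrawn, including the one that σ supports. So at most w sets remain unsettled. ∎

**(16) Thm.** For every integer s with 2 ≤ s ≤ 2^N, there is a deterministic learner using O(sN⁵) bits and at most ⌈N / log s⌉ passes which, on any table, either finds a satisfying ranking or correctly reports that none exists.

*Proof.* Begin with all nonempty sets unsettled. While more than 4hs sets are unsettled, apply the Core Pass to them. If it fails to reduce their number by a factor of s, report inconsistency, as (15) permits.

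When at most 4hs sets remain, list them and find their free members directly in one further pass. If one has none, report inconsistency, as (3c) permits.

Otherwise every nonempty set now has an identified free member, by (14). Rank the identified member of *Con* first, then the identified member of what remains, and so on. By (3b), this ranking satisfies the table.

After ⌈N / log s⌉ − 1 Core Passes, fewer than s sets could remain. This gives the bound on passes.

It remains to bound the memory. The learner records the value of u for each pass, and for each round the pair kept, if any. By (15) there are R = O(sN³ log N) rounds in all passes together, so this record takes O(RN) bits. The final direct pass takes O(hsN) bits.

Everything else is recomputed on demand. To find a weight after a given round, or to decide whether a claim is then standing, carry out steps a and c by looping over rankings and claims. Use the recorded pair, and obtain the weights and standing claims of the preceding round by recursive calls. At the start of a pass the weights are M, and a set belongs to 𝒰 exactly when it belonged to the preceding family and was left with no standing claim.

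Each level of this recursion holds a constant number of rankings, sets and integers. By (∗) and s ≤ 2^N, each takes O(N log N) bits. The depth is O(R). Total storage is thus O(sN⁴ log² N), which is O(sN⁵). ∎

Taking s as large as S allows, up to 2^N, gives the upper bound in (6).

### 3.3 A Polynomial-Time Version: Lookahead RCD

The learner of (16) takes at least exponential time. When the table is not too large, a different method saves the logarithmic factor in polynomial time. It uses a random sample of the pairs, in the spirit of Clarkson (1995), to forecast the next several sets in (4), and then checks all the forecasts in one pass.

Let the table have m ≥ 1 pairs; a preliminary pass can count them. For an integer s ≥ 2, put

  λ = ⌈log(sNm)⌉,  r = 4sλ,  K = ⌈log m / log s⌉ + 2,  t = ⌊log(sN) / log(e(K + 1))⌋.

If t = 0, run RCD. Otherwise repeat the following stage until all constraints are ranked. Write n(x, V) for the number of pairs blocking x in V, with n(x, V) = 0 if x ∉ V.

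**(17) One Stage of Lookahead RCD**

*Given:* a nonempty set U = U_i of the sequence (4).

*To Find:* a later set U_j, and the strata in between.

a. *First pass.* Compute n(x, U) for every x. This determines U_{i+1}. For each x with n(x, U) > 0, make r independent uniform *draws* from the pairs blocking x in U. Record each draw by its serial number among those pairs.

b. *Second pass.* For each constraint y, count the draws whose pair has y among its loser-marks. Call y *busy* if the count exceeds 6rtλ.

c. *Third pass.* For each draw, store the loser-marks of its pair, omitting the busy constraints.

d. *Forecast.* Let V ⊆ U contain all the busy constraints. Call x ∈ V *apparently free in V* if no pair drawn for x blocks it in V. The stored marks suffice to decide this. Call V a *forecast* if both of the following hold.

- V can be obtained from U by removing at most t non-busy constraints, one at a time, each apparently free when removed.
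- V has at most Kt apparently free members.

List the forecasts.

e. *Fourth pass.* For every forecast, find which of its apparently free members are free.

f. *Advance.* Starting from U_{i+1}, follow (4) for as long as the current set is a nonempty forecast, and output the strata. If at any point in the stage a nonempty set of (4) has no free member, report inconsistency.

A free member is always apparently free, so step e finds all the free members of each forecast. The output therefore agrees with that of RCD, whatever the draws.

A stage may stop after ranking only a few constraints. But then either a busy constraint has been ranked or many constraints have lost all their draws. In both cases it is very likely that the counts n(x, ·) have fallen substantially, and they cannot do so often. Section A.2 makes this precise and proves the following.

**(18) Thm.** Lookahead RCD always returns the same result as RCD. It uses O(sNλ⁴) bits and time polynomial in N, m and s. With probability at least 1 − 1/N², it makes O(1 + N log K / log(sN)) passes.

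**(19) Cor.** Fix d and ε > 0. On tables of at most N^d pairs, the RCD hierarchy can be found in randomized polynomial time

a. with O(N^(1+ε)) bits and, with high probability, O(N / log N) passes;

b. with O(N log⁴ N) bits and, with high probability, O(N log log N / log N) passes.

If d > 6 + ε, the number of passes in (a) is optimal for that memory, up to a constant factor.

*Proof.* Take s = ⌈N^(ε/2)⌉ for (a), so that K = O(1), and s = 2 for (b), so that K = O(log N). For S = O(N^(1+ε)), the tables in (9) have O(N^(6+ε)) pairs, so (11a) gives the last assertion. ∎

## 4. Consequences and Extensions

### 4.1 Inconsistent Data

T&S (§4.1) point out that RCD detects tables which no ranking satisfies. Detection alone is subject to the same bounds as finding a ranking. The upper bound is part of (16). For the lower bound, append the fixed pair ({z₀}, {z₁}) to a table from (9). By (10), the result is consistent exactly when a = 1. A learner that decides consistency therefore finds the answer, and (11a) applies.

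### 4.2 Other Learners and Decision Lists

Theorem (11) assumes nothing about how the learner represents a grammar. It covers learners that promote constraints, adjust numerical weights, or keep a list of informative pairs. With polynomial memory, each needs Ω(N / log N) passes over some consistent table merely to predict one competition whose outcome the data determine: that between a candidate violating only z₀ and a candidate violating only z₁.

The algorithms also apply to decision lists on d Boolean variables (Rivest 1987). Treat the 4d rules of the form 'if this literal holds, give this label', together with the two default rules, as constraints. A labelled example gives a pair (A, B), where A contains the applicable rules with the correct label and B those with the wrong label. A ranking satisfies the pair exactly when, read as a list, it classifies the example correctly. By (19a), a list consistent with a sample of polynomial size, if one exists, can be found in randomized polynomial time with O(d^(1+ε)) bits and, with high probability, O(d / log d) passes.

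### 4.3 What Remains Open

The learner of (16) is not time-efficient, and its ranking need not refine the RCD hierarchy. We do not know whether either limitation can be removed for arbitrary tables. Nor do we know whether Ω(N) passes are necessary for a learner that prints its strata as it goes and has only RCD's O(N) bits of working memory.

For a table shuffled once at random, (11b) and (16) place the leading constant in the first part of (7) between 1/2 and 1. Our lower bound does not address a table reshuffled before every pass. Finally, the hard tables are artificial, and a particular linguistic constraint set may allow much faster learning.

## Appendix. Proofs of the Lower Bound and of the Bound for Lookahead RCD

### A.1 Proof of (11)

The argument is a many-party form of that of Nisan & Wigderson (1993); compare Guha & McGregor (2008). Treating a random order through a random partition of the data follows Chakrabarti, Cormode & McGregor (2008).

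By fixing its random bits, we may take the learner to be deterministic. We may suppose p < k, and we let the learner idle through further passes until it has made k.

For now, fix an order of the row labels, independently of the values g_i(v), and cut it into q ≤ 100k consecutive *segments*, possibly empty. A *turn* is one reading of one segment, so each pass has q turns. Let θ be such that, for every j < k, a segment containing a row of layer j contains at most θD rows of layer j + 1.

Let τ₁ be the first turn on which row (1, v₁) is read. Let τ_{j+1} be the first turn strictly after τ_j on which row (j + 1, v_{j+1}) is read. Thus τ_j ≤ jq, and τ_j is determined by v₁, …, v_j.

**(20) Lemma.** The learner finds the answer with probability at most

  1/2 + Pr[τ_k ≤ pq] + kθ + 1/100.

*Proof.* Let the *history* T_j consist of v₁, …, v_j and the learner's states after all turns before τ_j. It takes at most 2^ℓ values, where ℓ = k(qS + b).

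The event that T_j has a given value is a conjunction of conditions, each concerning the values in a single segment. Each condition says either that a segment takes one specified state to another on a specified turn, or that a specified row has a specified value. So the contents of the segments remain independent when we condition on T_j.

Let ε_j be the expected total variation distance between the distribution of v_{j+1} given T_j and the uniform distribution on the range of g_j. The history T₁ places no condition on the segment containing row (1, v₁), so ε₁ = 0. We show that, for j < k,

  ε_{j+1} ≤ ε_j + θ + √(ℓ/D).  (∗∗)

Fix a value T of T_j, and let G be the segment containing row (j, v_j). For v ∈ [D], let d_T(v) be the distance from uniform of the distribution of g_{j+1}(v) given T. Put Δ_T(v) = 1 if row (j + 1, v) lies in G, and Δ_T(v) = d_T(v) otherwise.

Consider a value T′ of T_{j+1} that extends T and has v_{j+1} = v. Suppose row (j + 1, v) lies in a segment G′ ≠ G. The conditions that T′ adds to T are that g_j(v_j) = v, which concerns G, and the transitions on turns τ_j, …, τ_{j+1} − 1. None of these turns reads G′. By conditional independence, g_{j+1}(v) has the same distribution given T′ as given T. If instead the row lies in G, the distance from uniform is at most 1 in any case. Hence

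  ε_{j+1} ≤ E[Δ_{T_j}(v_{j+1})].

Since Δ takes values in [0, 1], replacing v_{j+1} by an independent uniform member of [D] changes this expectation by at most ε_j. Therefore

  ε_{j+1} ≤ ε_j + θ + (1/D) Σ_v E[d_{T_j}(v)].

The D values g_{j+1}(v) are independent, so their mutual informations with T_j sum to at most the entropy of T_j, which is at most ℓ. By Pinsker's inequality and concavity of the square root, E[d_{T_j}(v)] is at most the square root of the corresponding mutual information. By concavity again, the average over v is at most √(ℓ/D). This proves (∗∗), and so ε_k ≤ kθ + k√(ℓ/D).

Using 2^b ≥ 10⁶SN⁴ and kb ≤ N, we have

  D ≥ 2^b/(b + 1) ≥ 10⁶Sk⁴b⁴/(b + 1) ≥ 10⁶k⁴(S + b).

Also ℓ ≤ 100k²(S + b). Hence k√(ℓ/D) ≤ 1/100.

Finally, T_k determines whether τ_k > pq. When τ_k > pq, it also contains the learner's state after p passes, and so determines the output. The probability that τ_k > pq and the output equals v_{k+1} is therefore at most 1/2 + ε_k. ∎

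*Proof of (11a).* Take the k layers as the segments, adding the start row to the last segment. Then θ = 0 and τ_j falls in pass j. If p < k, then τ_k > pq always, and (20) bounds the probability of success by 0.51. ∎

*Proof of (11b).* Generate the order by giving the rows independent uniform times in [0, 1]. Divide this interval into q = 100k equal parts to obtain the segments.

The number of rows of a given layer in a given segment has mean D/q and variance at most D/q. By Chebyshev's inequality it exceeds 2D/q with probability at most q/D. So, except with probability kq²/D ≤ 1/100, we may take θ = 2/q, and then kθ = 1/50.

Given the functions g_i, the k rows on the trail have independent uniform times. Let Z count the j < k for which row (j + 1, v_{j+1}) precedes row (j, v_j). Each such j puts τ_{j+1} in a later pass than τ_j. So τ_k falls in pass Z + 1 or later.

The indicators summed in Z have mean 1/2. Adjacent ones have covariance 1/6 − 1/4 < 0, and non-adjacent ones are independent. Thus Z has mean (k − 1)/2 and variance at most k/4. If p ≤ k/2 − 2√k, Chebyshev's inequality gives Pr[τ_k ≤ pq] ≤ 1/16.

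Averaging (20) over the times, the probability of success is at most

  1/2 + 1/16 + 1/50 + 1/100 + 1/100 < 2/3. ∎

### A.2 Proof of (18)

Agreement with RCD was shown after (17). If t = 0, then log(sN) = O(log K), so the N passes of RCD are within the stated bound. Assume t ≥ 1.

**(21) Lemma.** A stage has at most sN forecasts, and they can be listed in polynomial time.

*Proof.* As in (3a), an apparently free constraint remains so when other non-busy constraints are removed.

Consider the following process, starting from U. Take the first apparently free member of the current set that has not been *held*, and either remove it or hold it. A busy constraint must be held. Stop when every apparently free member is held.

Given a forecast V, remove the chosen constraint if it lies outside V, and hold it otherwise. The current set always contains V, so there are at most t removals. Every held constraint is apparently free in V, so there are at most Kt holds.

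The process stops at V. For suppose it stopped at a larger set V′. In the sequence of removals that makes V a forecast, let x be the first constraint lying in V′. It was removed from a superset of V′, so it is apparently free in V′. It is not held, since it lies outside V. So the process could not have stopped.

Thus V is determined by its sequence of choices. Pad that sequence with holds to length (K + 1)t; replaying it until the process stops still recovers V. The number of sequences of this length with at most t removals is at most (e(K + 1))^t ≤ sN.

Conversely, every run that stops within t removals and Kt holds ends at a forecast. A depth-first search within these limits therefore lists exactly the forecasts, and visits at most ((K + 1)t + 1)·sN nodes. ∎

*Memory and time.* Both K and t are O(λ). There are at most Nr draws. Step c stores each non-busy constraint at most 6rtλ times, for O(sNλ³) entries in all. Each forecast is stored as a list of its removed and its apparently free constraints, giving a further O(sNλ²) entries. Each entry takes O(λ) bits, so the memory is O(sNλ⁴).

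Every stage that does not report inconsistency ranks at least one constraint. So there are at most N stages, each taking polynomial time.

*Good stages.* For a stage beginning at U = U_i, let n_y(x) be the number of pairs that block x in U and have y among their loser-marks. Put

  π(y) = Σ_x n_y(x) / n(x, U),

where the sum is over those x with n(x, U) > 0. Call the stage *good* if both of the following hold.

(G1) Whenever j > i and n(x, U_j) > n(x, U)/s, some pair drawn for x blocks it in U_j.

(G2) Every busy y has π(y) > tλ.

The sets U_j depend only on the table, and each stage makes fresh draws. For given x and j, (G1) therefore fails with probability at most (1 − 1/s)^r ≤ e^(−4λ) ≤ N^(−5).

The count for y in step b is a sum of independent indicators, with mean rπ(y). We use the Chernoff bound in the form that such a sum is at least z with probability at most 2^(−z), provided z is at least six times the mean. If π(y) ≤ tλ, it follows that y is busy with probability at most 2^(−6rtλ) ≤ N^(−5).

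There are at most N² of these events in a stage, and at most N stages. So all stages are good with probability at least 1 − 1/N².

*Counting stages.* Suppose all stages are good. Each stage but the last goes from some U = U_i to a nonempty U_j, with j > i, that is not a forecast. There are three cases.

(i) *More than t constraints have been ranked.* This happens in at most N/t stages.

(ii) *A busy constraint y has been ranked.* Consider Φ(V) = Σ_x ln(1 + n(x, V)). Along the sequence (4), Φ is nonnegative, never increases, and starts at no more than Nλ. Since y ∉ U_j, we have n(x, U_j) ≤ n(x, U) − n_y(x) for every x. By (G2),

  Φ(U) − Φ(U_j) ≥ Σ_x n_y(x)/(1 + n(x, U)) ≥ π(y)/2 > tλ/2.

So this happens in at most 2N/t stages.

(iii) *Neither of the above.* Removing the intervening strata one constraint at a time shows that U_j meets the first condition for a forecast. It must therefore have more than Kt apparently free members. Each such member x has n(x, U) > 0, since otherwise it would not belong to U_{i+1}. By (G1), it also has n(x, U_j) ≤ n(x, U)/s. A nonincreasing integer count that starts at no more than m can be positive and then fall by a factor of s at most K times. So this case happens in at most NK/(Kt) = N/t stages.

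There are thus at most 4N/t + 1 stages, of four passes each. Since t ≥ 1, we have t = Ω(log(sN) / log K), and the bound in (18) follows. ∎
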